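\documentclass[conference, letterpaper, onecolumn]{IEEEtran}

\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{A Short Proof of the Necessity of Block Designs\\ in Locally Private Distribution Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Balanced incomplete block designs give optimal protocols for estimating a distribution under local differential privacy. Gentle proved a converse: a two-valued protocol with a constant subset size, whose Gram matrix has a single eigenvalue apart from one simple exception, comes from such a design. Her proof passes through exact formulas for the minimax risk and then solves for the parameters of the design. We prove the theorem from one vanishing $2\times2$ minor, using no earlier result on private estimation. Separately, we derive the spectral hypothesis from optimality by completing a square. This also shows that an optimal protocol with no more outputs than inputs comes from a symmetrical design, with no assumption on its entries.
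\end{abstract}

\section{Introduction}
\label{sec:intro}

Local differential privacy (LDP) lets a server learn about a population without seeing any individual's data, because each user randomises their value before reporting it. The noise costs accuracy, so one would like to know exactly which ways of randomising cost the least.

Fix $v\geq2$ and $\eps>0$, and write $t=e^\eps$. We identify a randomiser from $[v]=\{1,\dots,v\}$ to $[b]$ with its $b\times v$ transition probability matrix (TPM) $Q$, where $Q_{yj}$ is the probability of reporting $y$ on input $j$. Each column of $Q$ sums to one. Outputs that never occur are discarded.

\begin{definition}[Local differential privacy~\cite{klnrs}]
A randomiser $Q$ is \emph{$\eps$-LDP} if $Q_{yi}\leq tQ_{yj}$ for every output $y$ and all inputs $i,j$.
\end{definition}

\begin{definition}[LDP distribution estimation]
Each of $n\geq1$ users draws an independent sample from an unknown distribution $\mu$ on $[v]$ and passes it through the same $\eps$-LDP randomiser $Q$. From the reports $Y_1,\dots,Y_n$ the server computes an estimate $\hat\mu\in\mathbb{R}^v$. The \emph{protocol} $(Q,\hat\mu)$ has \emph{risk} $R(\mu)=\E_\mu\norm{\hat\mu-\mu}^2$, and is \emph{unbiased} if $\E_\mu\hat\mu=\mu$ for all $\mu$.
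\end{definition}

Norms are Euclidean and a prime denotes transposition. We write $\one$ and $J$ for the all-ones vector and matrix of the appropriate size, and $\one_B$ for the indicator vector of a set $B$.

Park, Nam and Lee~\cite{park} showed that block designs yield optimal protocols, and Gentle~\cite[Theorem~2]{gentle} proved a converse. We give a short proof of her theorem, stated below as Theorem~\ref{thm:main} under slightly weaker hypotheses. The idea is that \emph{the spectral hypothesis makes the columns of $Q$ equidistant, and the distance between two columns determines how many blocks they share.}

\begin{definition}[Block design; see {\cite[Chapter~8]{ryser}}]
\label{def:bibd}
A \emph{balanced incomplete block design} (BIBD), or \emph{$(b,v,r,k,\lambda)$-configuration}, is a list of $b$ subsets of $[v]$, called blocks, of a common size $0<k<v$, such that each point lies in $r$ blocks and each pair of distinct points lies in $\lambda$ blocks. Its $b\times v$ incidence matrix $A$ satisfies
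\begin{equation}
\label{eq:bibd}
A'A=(r-\lambda)I+\lambda J,
\end{equation}
and counting the ones in $A$ gives $bk=vr$. The design is \emph{symmetrical} (an SBIBD) if $b=v$, in which case $r=k$.
\end{definition}

As in~\cite{gentle}, trivial designs such as $A=I$ are admitted. That paper also assumes that $Q$ has no repeated rows. We do not need this, but when it holds the blocks we obtain are distinct.

\begin{definition}[Minimax optimality]
An unbiased protocol is \emph{optimal} if it minimises $\sup_\mu R(\mu)$ among all unbiased protocols with the same $v$, $\eps$ and $n$. We then call its randomiser optimal too.
\end{definition}

The analysis in~\cite{gentle} uses estimators that are unbiased and linear in the output frequencies. The minimum above is attained by such an estimator (Proposition~\ref{prop:opt}), so a protocol that is optimal in that class is optimal in our sense.

\section{Prior work}
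\label{sec:prior}

The protocols at issue are the following.

\begin{definition}[Block design randomised response~{\cite[Definition~5]{park}}]
The randomiser of a $(b,v,r,k,\lambda)$-configuration with incidence matrix $A$ is
\begin{equation}
\label{eq:form}
Q=p\bigl((t-1)A+J\bigr),\qquad p=\frac{1}{b+r(t-1)}.
\end{equation}
\end{definition}

Singleton blocks give randomised response, which goes back to Warner~\cite{warner}. Taking all $k$-subsets gives Subset Selection~\cite{wang,yebarg}. Hadamard Response~\cite{acharya} and Projective Geometry Response~\cite{feldman} are built on symmetrical designs. Park et al.\ computed the risk of the whole family and showed that it is optimal for the best choice of $k$~\cite[Theorems~3.3 and~3.9]{park}.

Gentle's proof of the converse imports three results of Chai and Nayak~\cite{chai}: a formula for the best linear estimator and its risk, an upper bound on the trace of an information matrix, and the equality case of a lower bound on the trace of its inverse. Together these give the information matrix explicitly. She then expands the same matrix in terms of $A$ and solves for the two coefficients in~\eqref{eq:bibd}. Our proof of Theorem~\ref{thm:main} uses none of the three results and has no coefficients to solve for.

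Among later works, the closest is that of Paterson and Stinson~\cite{paterson}. They identify the so-called pure protocols with $(r,\lambda)$-designs, and their Lemma~4.2 computes $Q'Q$ from a given design. Our count of the positions in which two columns differ amounts to that computation in reverse. Pan~\cite{pan} rederives the optimal risk through the eigenvalues of the information matrix, and constructs optimal protocols from weighted families of subsets. In the design of experiments, a converse of the same kind was proved by Thompson~\cite{thompson}.

The tools we use are classical. The rank-one step resembles the familiar fact that a connected graph with two eigenvalues is complete, and the proof of Fisher's inequality $b\geq v$ is Bose's~\cite{bose}. In Section~\ref{sec:optimal}, the decomposition of a row into two-valued rows is due to Kairouz, Oh and Viswanath~\cite{kairouz}. The criterion for optimality is essentially that of Chai and Nayak, and we prove it as an equality case of the Cram\'er--Rao inequality. Shvets~\cite{shvets} uses the same normalised rows, and a score identity at the uniform input, under R\'enyi privacy.

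\section{Optimal local protocols}
\label{sec:optimal}

Gentle's theorem is stated in terms of five properties of a randomiser $Q$, which we number as in~\cite[Theorem~1]{gentle}.
\begin{enumerate}
\item\label{it:two} The entries of $Q$ take exactly two values, \emph{small} and \emph{large}.
\item\label{it:ratio} The large value is $t$ times the small one.
\item\label{it:size} There are no more outputs than inputs: $b\leq v$.
\item\label{it:rows} All rows have the same number $k$ of large entries.
\item\label{it:eig} The matrix $Q'Q$ has an eigenvalue of multiplicity at least $v-1$.
\end{enumerate}
Her versions of the last two are more restrictive. She requires $k$ to be the floor or ceiling of $v/(t+1)$, and the multiplicity to be exactly $v-1$.

\emph{This list is all that Theorem~\ref{thm:main} needs, and the reader may turn to its proof now.} The rest of this section connects the list with optimality, so that the consequences for optimal protocols are also proved from the definitions.

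For a set $B\subseteq[v]$ of size $k$, let $x_B$ be the multiple of $\one+(t-1)\one_B$ whose entries have mean one. Then
\[
x_B-\one=\frac{(t-1)(v\one_B-k\one)}{v+k(t-1)},
\qquad
\norm{x_B-\one}^2=g(k):=\frac{vk(v-k)(t-1)^2}{(v+k(t-1))^2}.
\]
Let $\rho>0$ be the maximum of $g$ on $\{0,\dots,v\}$, and call $k$ an \emph{optimal size} if $g(k)=\rho$.\footnote{For $0<k<v$ and $s=\sqrt{k/(v-k)}$ we have $g(k)=v(t-1)^2/(ts+1/s)^2$. So $g$ increases up to $k=v/(t+1)$ and decreases afterwards, and an optimal size is the floor or ceiling of this number, as in~\cite{wang,yebarg,park}.}

\begin{lemma}
\label{lem:row}
If $x\in\mathbb{R}^v$ has positive entries of mean one and $\max_jx_j\leq t\min_jx_j$, then $\norm{x-\one}^2\leq\rho$. Equality holds exactly when $x=x_B$ for a set $B$ of optimal size.
\end{lemma}
\begin{IEEEproof}
The vector $x/\min_jx_j$ lies in the cube $[1,t]^v$, whose vertices are positive multiples of the $x_B$. So $x$ is a nonnegative combination of the $x_B$, and taking means shows that the coefficients sum to one. Both claims now follow from the strict convexity of $\norm{x-\one}^2$.
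\end{IEEEproof}

Let $u=\one/v$ be the uniform input distribution and $P=Qu$ the output distribution it induces. Put $D=\operatorname{diag}(P)$ and $C=I-J/v$.

\begin{proposition}
\label{prop:opt}
An $\eps$-LDP randomiser $Q$ is optimal if and only if
\begin{enumerate}
\item[(a)] every row is a multiple of some $x_B$ with $B$ of optimal size, and
\item[(b)] $Q'D^{-1}Q$ is a linear combination of $I$ and $J$.
\end{enumerate}
In that case a linear estimator attains the optimal risk, and
\begin{equation}
\label{eq:gram}
Q'D^{-1}Q=\frac{\rho}{v-1}\,C+J.
\end{equation}
\end{proposition}
\begin{IEEEproof}
Write $\E$ for expectation under the input $u$. Define $z_y\in\mathbb{R}^v$ by $Q_{yj}=P_y(1+z_{yj})$. Then $\langle z_y,\one\rangle=0$, and $\E z_Y=0$ for a single report $Y$. By Lemma~\ref{lem:row}, $\norm{z_y}^2\leq\rho$, with equality for all $y$ exactly when (a) holds. Put
\[
F=\E[z_Yz_Y']=Q'D^{-1}Q-J,\qquad S=\sum_{m=1}^nz_{Y_m},\qquad c=\frac{v-1}{n\rho}.
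\]
By independence, $\E[SS']=nF$.

\emph{Upper bound.} Suppose that (a) and (b) hold. Then $F$ is a combination of $I$ and $J$ that annihilates $\one$ and has trace $\rho$. Hence $F=\rho C/(v-1)$, which is~\eqref{eq:gram}. Under the input $\mu$, the output $y$ has probability $P_y(1+\langle z_y,\mu\rangle)$, so $\E_\mu[cS]=cnF\mu=\mu-u$. The linear estimator $u+cS$ is therefore unbiased, and its risk at every $\mu$ is at most $c^2n\,\E_\mu\norm{z_Y}^2=c(v-1)$.

Such randomisers exist. Indeed, \eqref{eq:form} has $D=I/b$, so it satisfies (b) by~\eqref{eq:bibd}, and it satisfies (a) when $k$ is an optimal size. One may take the design of all $k$-subsets.

\emph{Lower bound.} Let $(Q,\hat\mu)$ be any unbiased protocol, and let $e_j$ be the $j$th standard basis vector. Unbiasedness at $\mu=u+s(e_j-u)$ reads
\[
\E\Bigl[(\hat\mu-u)\prod_{m=1}^n(1+sz_{Y_mj})\Bigr]=s(e_j-u),\qquad 0\leq s\leq1.
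\]
Comparing coefficients of $s$, for each $j$, gives
\begin{equation}
\label{eq:score}
\E[(\hat\mu-u)S']=C.
\end{equation}
Taking the trace gives $\E\langle\hat\mu-u,S\rangle=v-1$. Completing the square, we obtain
\[
R(u)=c(v-1)+\E\norm{\hat\mu-u-cS}^2+c^2n\,\E\bigl[\rho-\norm{z_Y}^2\bigr].
\]
The last two terms are nonnegative. So the optimal worst-case risk is $c(v-1)$, conditions (a) and (b) suffice, and both terms vanish for every optimal protocol. The vanishing of the last term is (a). The vanishing of the other gives $\hat\mu-u=cS$, which turns~\eqref{eq:score} into $cnF=C$ and so gives (b).
\end{IEEEproof}

\section{Necessity of designs}
\label{sec:designs}

We now prove Gentle's theorem. Neither Lemma~\ref{lem:row} nor Proposition~\ref{prop:opt} is used.

\begin{theorem}[{Gentle~\cite[Theorem~2]{gentle}}]
\label{thm:main}
A randomiser $Q$ with Properties~\ref{it:two}, \ref{it:ratio}, \ref{it:rows} and~\ref{it:eig} has the form
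\[
Q=p\bigl((e^\eps-1)A+J\bigr),
\]
where $A$ is the incidence matrix of a $(b,v,r,k,\lambda)$-configuration. If $Q$ also has Property~\ref{it:size}, the design is symmetrical.
\end{theorem}
\begin{IEEEproof}
Let $p$ be the small value and let the zero-one matrix $A$ mark the large entries, so that $Q$ has the displayed form. The rows of $A$ are blocks of size $k$, and $0<k<v$ because both values occur. The columns $q_1,\dots,q_v$ of $Q$ each sum to one. They therefore have the same number $r$ of large entries, and hence the same norm.

Let $\alpha$ be the eigenvalue in Property~\ref{it:eig}. The symmetric matrix $Q'Q-\alpha I$ has rank at most one, and its diagonal entries share a value $d$. Its principal $2\times2$ minors vanish, so
\[
\langle q_i,q_j\rangle^2=d^2\qquad(i\neq j).
\]
These inner products are nonnegative, so they all equal $|d|$, and the columns are equidistant. If the points $i\neq j$ share $\lambda_{ij}$ blocks, then $q_i$ and $q_j$ differ in exactly $2(r-\lambda_{ij})$ positions, by $p(e^\eps-1)$ in each. Thus $\lambda_{ij}$ is a constant $\lambda$, and $A$ is the incidence matrix of a BIBD.

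Finally, any block contains one point and omits another, so $r>\lambda$. Then $A'A=(r-\lambda)I+\lambda J$ is positive definite, which gives $b\geq v$. With Property~\ref{it:size} we get $b=v$.
\end{IEEEproof}

For optimal randomisers the spectral hypothesis can be dropped, and when $b\leq v$ so can all the others.

\begin{corollary}
\label{cor:opt}
Let $Q$ be optimal.
\begin{enumerate}
\item[(i)] If $Q$ has Properties~\ref{it:two} and~\ref{it:rows}, it is the randomiser of a BIBD with blocks of optimal size.
\item[(ii)] If $b\leq v$, it is the randomiser of an SBIBD with blocks of optimal size.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
(i) Proposition~\ref{prop:opt}(a) gives Property~\ref{it:ratio} and the optimality of $k$. The rows of $Q$ have equal sums, so $D=I/b$. By~\eqref{eq:gram}, $Q'Q$ then acts as a scalar on $\one^\perp$, which gives Property~\ref{it:eig}. Apply Theorem~\ref{thm:main}.

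(ii) The matrix $G$ in~\eqref{eq:gram} has inverse $\frac{v-1}{\rho}C+J/v^2$. So $Q$ has rank $v$, hence is square and invertible, and $QG^{-1}Q'=D$. Row $y$ of $Q$ is $P_y(\one+z_y)'$, with $z_y\perp\one$ and $\norm{z_y}^2=\rho$. The $y$th diagonal entry of $QG^{-1}Q'=D$ therefore reads $vP_y^2=P_y$. Thus $D=I/v$, the rows of $Q$ have equal sums, and $Q'Q=G/v$ has constant diagonal.

By Proposition~\ref{prop:opt}(a), row $y$ takes two values $w_y$ and $tw_y$, so
\[
Q_{yj}^2=(1+t)w_yQ_{yj}-tw_y^2.
\]
Summing over $y$ shows that $Q'w$ is a constant vector. Since $Q'\one=\one$ and $Q'$ is invertible, $w$ is constant. This gives Property~\ref{it:two}, and the equal row sums then give Property~\ref{it:rows}. Now apply (i), with $b=v$.
\end{IEEEproof}

\begin{remark}
Property~\ref{it:two} is a hypothesis of Gentle's Theorem~2, but her Theorem~1 also lists it as true of every optimal protocol. That is not so, and it cannot be removed from Corollary~\ref{cor:opt}(i). Here is an example in the spirit of Pan's weighted protocols~\cite{pan}.

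Take $v=7$ and $t=4/3$, so that $k=v/(t+1)=3$ is optimal. The translates of $\{0,1,3\}$ and of $\{0,2,3\}$ modulo $7$ form two Fano planes with no common block. Let $Q_1$ and $Q_2$ be their randomisers, and stack $\theta Q_1$ on $(1-\theta)Q_2$ for an irrational $\theta\in(0,1)$. Stacking preserves condition~(a) of Proposition~\ref{prop:opt}, and replaces $Q'D^{-1}Q$ by the corresponding convex combination. The result is thus optimal, although it has four distinct values and no two proportional rows. So optimality alone does not force the form~\eqref{eq:form}, since the blocks may carry unequal weights.
\end{remark}

\section{Future work}
\label{sec:future}

By Proposition~\ref{prop:opt} and Corollary~\ref{cor:opt}, an optimal protocol with $v$ outputs exists exactly when there is an SBIBD on $v$ points with blocks of optimal size. When there is none, at least $v+1$ outputs are needed, while Pan's weighted construction~\cite{pan} uses at most $\binom{v}{2}+1$. It would be interesting to know the least possible number, and how much unequal weights can save over the smallest BIBD.

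Theorem~\ref{thm:main} mentions neither a loss function nor an estimator. It therefore applies to any notion of optimality that enforces its hypotheses. We have treated only unbiased estimation under squared error, and make no claim about other losses or about biased estimators.

\end{document}
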